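# How Much Is Synthetic Data Augmentation Worth in Score-Based Imbalanced Classification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Minority augmentation is thought to matter little for AUROC, AUPRC, best-threshold balanced accuracy and best-threshold $F_1$ when the model is well specified, and to be potentially valuable when it is not. We determine its worst-case effect in both regimes, up to absolute constants, for every amount of augmentation up to full balance. No smoothness or margin condition is used.

Let $n_0/n_1$ be the imbalance ratio. Under arbitrary misspecification, a ReLU network fitted to the raw population comes within $\epsilon$ of the best that any generator can achieve with $k$ weights, at all but $O(k\epsilon^{-2}\log(n_0/n_1))$ network sizes. This count is tight under severe imbalance. Balancing changes the factor multiplying $k$ to $\epsilon^{-3/2}$ for AUROC and $\epsilon^{-2}$ for balanced accuracy, but to $\epsilon^{-2}n_0/n_1$ for AUPRC and $F_1$. These orders are also tight.

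The same asymmetry governs well-specified models. For the first two metrics, duplication replaces $\log n_0$ by $\log n_1$ in the sharp regret rate. For the other two, duplication is polynomially harmful and even a perfect generator leaves the rate unchanged. We also bound the gain from any augmentation by a likelihood-ratio statistic of the raw data.

## 1 Introduction

**Class Imbalance and Synthetic Samples.** A rare class is routinely enlarged before training, by duplication, by interpolation (Chawla et al., 2002) or with a generative model. It is disputed whether this yields a better score or only a better default threshold. Van den Goorbergh et al. (2022) and Hassanat et al. (2026) find almost no gain in ranking metrics. Elor and Averbuch-Elor (2022) find gains for weak learners that disappear for strong ones.

**Score-Based Metrics and Model Specification.** Changing the class proportions leaves the Bayes ordering intact (Elkan, 2001; Sakho et al., 2026). Any effect on a ranking must therefore come from estimation or from a restricted model. Ma and Zhang (2026) study both sources for the balanced risk.

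Ma, Lyu and Zhang (2026), hereafter MLZ, study the four metrics above. They conclude that augmentation offers no fundamental gain in well-specified models, and they state sufficient conditions for a gain under misspecification. They leave open both necessary conditions and a diagnostic that does not require the likelihood ratio. In one of their experiments, rebalancing raises AUROC and lowers AUPRC. Two questions follow:

> *How much can synthetic data gain over raw training with a tuned threshold, if nothing is assumed about the generator or the misspecification?*

and

> *How do the benefit and the harm depend on the metric and on the amount of augmentation?*

### 1.1 Our Contributions

First, we find the exact exchange rate between augmentation and model size under arbitrary misspecification (Theorem 3, our main result). For each metric and each training ratio, we determine how much larger a cross-entropy fit must be to match the best network of a given size. At fixed accuracy, no generator is worth more than a factor $\log(n_0/n_1)$ in size. Ordinary rebalancing attains this factor for AUROC and balanced accuracy, and it can cost a factor $n_0/n_1$ for AUPRC and $F_1$ (Corollary 2).

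Second, we find the exact worst-case regret of augmented maximum likelihood over well-specified classes of a given pseudo-dimension (Theorem 1). One formula covers raw training, duplication and perfect generation. In both regimes, the direction of the worst-case effect is set by the metric.

Third, we give a necessary condition for improvement that involves only raw data (Theorem 2). Augmentation can help only if enlarging the model would appreciably lower the raw negative log-likelihood per minority observation.

**Related Work.** Surrogate regret bounds for AUROC (Kotłowski et al., 2011; Agarwal, 2014) compare a fit with the Bayes score, so they are informative only when the approximation error is small.

The closest technical precedent is Błasiok et al. (2024). They show that loss-minimizing networks are multicalibrated at all but boundedly many sizes, and they prove tightness for juntas. Multicalibrated predictors compete under many losses at once (Gopalan et al., 2022). From this work we take the idea of patching a fit with a smaller network and telescoping over sizes, and that of proving lower bounds by counting coordinates. Their guarantee is additive, so applying it to recall gives a count polynomial in $n_0/n_1$. Counts of the form $\epsilon^{-2}\log(1/\text{density})$ from an entropy potential appear in dense model theorems (Zhang, 2011).

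What is new here is a comparison of ROC curves whose error does not grow with the imbalance, the sharp dependence on the metric and the training ratio, and the exponent $3/2$ for AUROC, which telescoping alone does not give.

**Organization.** Section 2 sets up the problem and states two comparison lemmas. Sections 3 and 4 treat well-specified and misspecified models. Section 5 discusses limitations. All proofs are in the supplement.

## 2 Notation and Problem Formulation

**Notation.** The letters $c,C$ denote positive absolute constants that may vary between occurrences. We write $\mu f=\int f\,d\mu$ and $\sigma(a)=1/(1+e^{-a})$.

**Model and Metrics.** The majority and minority laws $P_0,P_1$ on $\mathcal X\subseteq\mathbb R^p$ are arbitrary. The population odds are $\beta=\pi_1/\pi_0\le1/10$. When there are $n_0$ majority and $n_1$ real minority observations, we take $\beta=n_1/n_0$.

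A threshold rule of a score $s:\mathcal X\to\mathbb R$ is $\varphi=\mathbf 1\{s>\tau\}+\theta\mathbf 1\{s=\tau\}$, with $\tau\in[-\infty,\infty]$ and $\theta\in[0,1]$. Its operating point is $(u,v)=(P_0\varphi,P_1\varphi)$. These points form the continuous ROC curve. Let $\mathcal C(s)\subseteq[0,1]^2$ be the closed region under it, and let $u_s(v)=\min\{u:(u,v)\in\mathcal C(s)\}$. The four metrics are

$$\mathrm{AUC}(s)=\int_0^1\{1-u_s(v)\}\,dv,\qquad \mathrm{AUPRC}(s)=\int_0^1\frac{\beta v}{\beta v+u_s(v)}\,dv,$$

$$\mathrm{BA}^*(s)=\max_{\mathcal C(s)}\frac{1+v-u}{2},\qquad F_1^*(s)=\max_{\mathcal C(s)}\frac{2v}{1+v+u/\beta}.$$

These are the metrics of MLZ, with ties broken at random. We write $M$ for any one of them. We call AUC and $\mathrm{BA}^*$ the *ROC metrics*, and the other two the *precision metrics*.

Up to an additive constant, AUC and AUPRC equal $\omega_M(\mathcal C(s))$. Here $\omega_M$ has density $1$ for AUC and density $\beta v/(\beta v+u)^2$ for AUPRC.

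**Learning Objective.** Adding $\tilde n$ minority samples gives training odds $\rho=(n_1+\tilde n)/n_0\in[\beta,1]$. Raw training is $\rho=\beta$, and balanced training is $\rho=1$. Put $\mu_1=P_1$, $\mu_0=P_0/\rho$ and $\mu=\mu_0+\mu_1$. With duplication or a perfect generator, the population cross-entropy of a logit $s$ is proportional to

$$\mathcal R_\rho(s)=\mu_1\ell_1(s)+\mu_0\ell_0(s),\qquad \ell_1(a)=\log(1+e^{-a}),\quad \ell_0(a)=\log(1+e^{a}).$$

Two quantities appear throughout:

$$b_\rho=\log(1+1/\rho),\qquad \kappa_M=\begin{cases}1&\text{for the ROC metrics},\\ \rho/\beta&\text{for the precision metrics}.\end{cases}$$

The constant score $\log\rho$ has risk at most $1+b_\rho\le3b_\rho$.

**Comparing ROC Curves.** We say that $s$ *$\delta$-dominates* $t$ if, for each operating point $(u,v)$ of $t$, some operating point $(u',v')$ of $s$ satisfies

$$\sqrt{v'}\ge\sqrt v-\delta,\qquad \sqrt{u'}\le\sqrt u+\delta\sqrt\rho .$$

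**Lemma 1 (Domination Controls the Metrics).** *If $s$ $\delta$-dominates $t$, then $M(t)-M(s)\le C\sqrt{\kappa_M}\,\delta$. For AUC and AUPRC, the same bound holds for $\omega_M(\mathcal C(t)\setminus\mathcal C(s))$.*

Define

$$\mathsf h^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2,\qquad \mathrm{Hel}^2(s)=\int\mathsf h^2\Big(\frac{d\mu_1}{d\mu},\sigma(s)\Big)d\mu .$$

A *patch set* of $(s,t)$ is a set $\{s\in I,\ t\in J\}$, where each of $I,J$ is a half-line or $\mathbb R$.

**Lemma 2 (Two Sources of Domination).** *The score $s$ $2\delta$-dominates $t$ under either of the following conditions.*

*(a) $\mathrm{Hel}(s)\le\delta$.*

*(b) $\mathcal R_\rho(s)$ is finite, and $\mathcal R_\rho(s)-\mathcal R_\rho(s+a\mathbf 1_D)\le\delta^2$ for every $a\in\mathbb R$ and every patch set $D$ of $(s,t)$.*

Condition (b) can hold for a score that is far from the Bayes score. This is what allows arbitrary misspecification in Section 4.

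## 3 Synthetic Augmentation under Well-Specified Models

The learner receives $n_0$ draws from $P_0$ and $m$ draws from $P_1$, all independent, where $n_1\le m\le\rho n_0$. Each minority draw has multiplicity $\rho n_0/m$. Thus $m=n_1$ is duplication, and $m=\rho n_0$ is a perfect generator.

Let $\hat{\mathcal R}_\rho$ be $\mathcal R_\rho$ evaluated at the empirical laws. Let $\hat s$ minimize it to within $V/m$ over a class $\mathcal S$ of pseudo-dimension at most $V$. The class is *well specified* if it contains $\log(\rho\,dP_1/dP_0)$. We assume the usual measurability of suprema.

**Theorem 1 (Sharp Regret under Well-Specification).** *Suppose $m\ge V\ge C$ and $m/(\rho V)\ge C$. Put*

$$\delta_M^2=\min\Big\{1,\ \kappa_M\,\frac Vm\,\log\frac{m}{\rho V}\Big\},$$

*and let $M^*$ be the supremum of $M$ over all scores.*

*(i) For every pair $(P_0,P_1)$ and every well-specified class, $\mathbb E\{M^*-M(\hat s)\}\le C\delta_M$.*

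*(ii) For some pair and some well-specified class of sparse logistic regressions, with probability at least $1/2$, every such $\hat s$ has $M^*-M(\hat s)\ge c\,\delta_M$.*

The squared worst-case regret, capped at one, therefore has the following orders.

| Training | AUROC, balanced accuracy | AUPRC, $F_1$ |
|---|---|---|
| Raw | $\frac{V}{n_1}\log\frac{n_0}{V}$ | $\frac{V}{n_1}\log\frac{n_0}{V}$ |
| Duplication to balance | $\frac{V}{n_1}\log\frac{n_1}{V}$ | $\frac{n_0}{n_1}\cdot\frac{V}{n_1}\log\frac{n_1}{V}$ |
| Perfect generator to balance | $\frac{V}{n_0}\log\frac{n_0}{V}$ | $\frac{V}{n_1}\log\frac{n_0}{V}$ |

Duplication adds no information, yet it can improve the worst-case ROC regret by an unbounded factor. The raw likelihood rewards memorizing a minority point more as the imbalance grows, and duplication removes this extra reward.

The precision metrics depend on the few majority points that receive high scores. Duplication reduces their relative weight, and a minority generator cannot supply more of them.

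## 4 Synthetic Augmentation under Misspecified Models

We now assume nothing about $(P_0,P_1)$. In each dimension $p$, consider classes $\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots$ indexed by size.

**Assumption 1 (Model Hierarchy).**

(a) The constants lie in $\mathcal S_0$. Let $s\in\mathcal S_K$ and $t\in\mathcal S_k$ with $k\ge10$, let $a\in\mathbb R$, and let $D$ be a patch set of $(s,t)$. Then there are $\phi_n:\mathcal X\to[0,1]$ converging pointwise to $\mathbf 1_D$ with $s+a\phi_n\in\mathcal S_{K+2k}$.

(b) Each member of $\mathcal S_K$ depends on at most $K$ coordinates, and every affine function of $K$ coordinates lies in $\mathcal S_K$.

The upper bounds use only (a), and the lower bound in Theorem 3 uses only (b).

**Example 1 (ReLU Networks).** Let $\mathcal S_K$ consist of the feedforward networks on acyclic graphs with at most $K$ weighted edges, with ReLU or linear units and free biases. Assumption 1 holds.

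Put

$$r_K=\inf_{\mathcal S_K}\mathcal R_\rho,\qquad M_k^*=\sup_{\mathcal S_k}M.$$

A model of size $k$ has metric at most $M_k^*$, whatever generator, synthetic sample size, loss or optimizer produced it. A bound against $M_k^*$ therefore applies to all augmentation methods at once.

### 4.1 A Necessary Condition for Improvement

**Theorem 2 (Raw-Data Diagnostic).** *Let $k\ge10$. For every $s\in\mathcal S_K$,*

$$M_k^*-M(s)\le C_1\sqrt{\kappa_M\{\mathcal R_\rho(s)-r_{K+2k}\}},\tag{1}$$

*where $C_1\ge1$ is an absolute constant.*

*Suppose further that $k\le K$ and that the strict and weak upper level sets of $\mathcal S_K$ have VC dimension at most $V$, with $V\ge1$. Let $\mathrm{NLL}=n_1\hat{\mathcal R}_\beta$ be the negative log-likelihood of the raw sample. With probability at least $1-\xi$, for all $s\in\mathcal S_K$ and all four metrics,*

$$M_k^*-M(s)\le C\sqrt{\frac{\mathrm{NLL}(s)-\inf_{\mathcal S_{K+2k}}\mathrm{NLL}+V\log n_0+\log(1/\xi)}{n_1}}.\tag{2}$$

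No approximation error appears, and there is no factor $1/\pi_1$, even for the precision metrics. If tripling the model does not lower the raw loss, augmentation cannot improve on threshold tuning. Summing over scales shows that large gains at equal size are rare.

**Corollary 1 (Total Gain across Model Sizes).** *Let $k_j=10\cdot3^j$, and let $s_j$ minimize $\mathcal R_\beta$ over $\mathcal S_{k_j}$ to within $\gamma_j$. Then*

$$\sum_{j\ge0}\{M^*_{k_j}-M(s_j)\}^2\le C\min\{\log(1/\beta),\ \mathrm{KL}(P_1\|P_0)\}+C\sum_j\gamma_j .$$

### 4.2 The Exchange Rate between Augmentation and Model Size

Define $\Gamma_M=\kappa_MB_M/\epsilon^2$, where

$$B_{\mathrm{AUC}}=\log\big(1+\sqrt{\epsilon/\rho}\big),\qquad B_{\mathrm{BA}}=B_{F_1}=b_\rho,\qquad B_{\mathrm{AUPRC}}=\min\big\{b_\rho,\ \log\big(1+\sqrt{\epsilon/\beta}\big)\big\}.$$

Set $\gamma=\epsilon^2/(8C_1^2\kappa_M)$. A *fit of size $K$* is any $s\in\mathcal S_K$ with $\mathcal R_\rho(s)\le r_K+\gamma$.

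**Theorem 3 (Sharp Size Overhead).** *Let Assumption 1 hold, and let $k\ge30$, $0<\epsilon\le c$ and $\beta\le\rho\le1$. For each of the four metrics:*

*(i) For every pair $(P_0,P_1)$ and all but at most $Ck\Gamma_M$ sizes $K$, every fit $s$ of size $K$ has $M(s)\ge M_k^*-\epsilon$.*

*(ii) For some dimension $p$ and some pair, every fit $s$ of every size $K\le ck\Gamma_M$ has $M(s)\le M_k^*-2\epsilon$.*

Under severe imbalance, $\beta\le\epsilon^2$, the overhead $\Gamma_M$ has the following orders.

| Training | AUROC | Balanced accuracy | AUPRC, $F_1$ |
|---|---|---|---|
| Raw | $\epsilon^{-2}\log\frac{n_0}{n_1}$ | $\epsilon^{-2}\log\frac{n_0}{n_1}$ | $\epsilon^{-2}\log\frac{n_0}{n_1}$ |
| Balanced | $\epsilon^{-3/2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}\,\frac{n_0}{n_1}$ |

Between the two rows, $\Gamma_M$ decreases in $\rho$ for the ROC metrics and increases for the precision metrics. Both effects also occur in a direct comparison of raw and balanced training.

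**Corollary 2 (Separations).** *Let $k\ge30$, $0<\epsilon\le c$ and $\beta\le\epsilon^6$.*

*(i) For some pair, every balanced fit of size $k$ beats every raw fit of size at most $ck\epsilon^{-2}\log(1/\beta)$ by at least $\epsilon$ in both ROC metrics.*

*(ii) For some pair, every raw fit of size $k$ beats every balanced fit of size at most $ck\epsilon^{-2}/\beta$ by at least $\epsilon$ in both precision metrics.*

**Remark 1 (Relation to the Guarantees of MLZ).** For a bounded likelihood ratio, Corollary 1 is uniform in the imbalance. In Theorems 9 and 10 of MLZ, by contrast, the raw ranking collapses as the imbalance grows. Those theorems assume a convex parameter set, scores uniformly Lipschitz in the parameter, a constant score in the class, and a common density bound for all nonconstant scores. The density bound keeps the oscillation of nonconstant scores away from zero, so by connectedness all scores in such a class are constant. Corollary 2 establishes improvement without these hypotheses.

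## 5 Discussion

In both regimes, rebalancing alone has a logarithmic worst-case benefit for the ROC metrics and a polynomial worst-case cost for the precision metrics. Under misspecification, the gain from any generator is limited by how fast the raw loss still falls with model size. This agrees with reports that the gains vanish for strong learners.

Several limitations remain. Theorem 3 concerns population risk and near-global minimizers. Size counts weights, and depth is unrestricted. Larger networks also need more data; (2) accounts for this, but we do not claim that its sampling term is sharp. Evaluating (2) exactly requires global optimization.

The lower bounds are worst-case statements and do not predict the sign of the effect on a given data set. Finally, linear logistic regression does not satisfy Assumption 1(a), so the upper bounds of Section 4 do not apply to it.

---

# Supplementary Materials

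## S1 Proofs of Theorems

### Preliminaries

Let $w(z)=1/\{z(1+\rho z)\}$. Then $\int_a^\infty w=\log(1+1/(\rho a))$ and $\int_0^a zw(z)\,dz=\rho^{-1}\log(1+\rho a)$. These identities give the mixture representation of the loss (Schervish, 1989):

$$\mathcal R_\rho(s)=\int_0^\infty\{P_1(e^s\le\rho z)+zP_0(e^s>\rho z)\}\,w(z)\,dz.\tag{S1}$$

For a set $D$, write $L_D=P_1(D)/P_0(D)$ and $\eta_D=\mu_1(D)/\mu(D)$. The infimal loss of a constant on $D$ is

$$\mathcal E(D)=\int_0^\infty\min\{P_1(D),zP_0(D)\}\,w(z)\,dz.$$

This is monotone and homogeneous in the two masses. If $D'\subseteq D$ and $L_D\le z_0$, comparing integrands gives

$$\mathcal E(D)-\mathcal E(D')-\mathcal E(D\setminus D')\ge\int_{z_0}^\infty\{P_1(D')-zP_0(D')\}_+\,w(z)\,dz.\tag{S2}$$

Both lower bounds use the following construction, in which a set is described by its masses $(P_1,P_0)$. A *design* is a finite space divided into at most five regions, ordered so that the likelihood ratio on each region is everywhere at least that on the next.

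One region, $G=(g_1,g_0)$, is the union of

$$G_\pm=\big(g_1(1\pm\zeta)/2,\ g_0/2\big),\qquad 0<\zeta\le1/2,$$

and $G_+$ is cut into identical *signal cells*. Another region, $H$, will distract the learner. The likelihood ratio is constant on $G_+$, on $G_-$, and on each region other than $G$ and $H$. We impose one further requirement, depending on the metric.

- For the ROC metrics, $g_0=g_1\ge1/2$.
- For the precision metrics, exactly one region $Z$ precedes $G$, and

$$P_1(Z)\ge\tfrac12,\quad P_0(Z)\le\beta,\quad g_1\ge\tfrac18,\quad \tfrac\beta4\le g_0\le\beta,\quad \frac{g_1}{g_0}=\frac{P_1(Z)}{\beta+P_0(Z)}.$$

Let $t_G$ be a score that is constant on $G_+$, on $G_-$ and on each other region, and ranks these sets by likelihood ratio. Let $\Omega$ be the $\omega_M$-measure of the rectangle whose diagonal is the ROC segment of $t_G$ belonging to $H$. Set $\Omega=0$ instead if $M$ is $\mathrm{BA}^*$ or $F_1^*$, or if the likelihood ratio is constant on $H$.

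**Lemma S1 (Value of the Signal).** *In any design:*

*(a) Splitting $G$ lowers $\mathcal E$ by at most*
$$\sum_{D\in\{G_+,G_-\}}\mu(D)\frac{(\eta_D-\eta_G)^2}{\eta_G(1-\eta_G)}\le\frac{2\zeta^2}{\kappa_M}.$$

*(b) If $s$ is constant on $G$ outside at most half of the signal cells, then $M(t_G)-M(s)\ge c_1\zeta-\Omega$, for an absolute constant $c_1\in(0,1]$.*

**Lemma S2 (Hellinger Rate).** *In the setting of Theorem 1(i), $\mathbb E\,\mathrm{Hel}^2(\hat s)\le C(V/m)\log T$, where $T=m/(\rho V)$.*

### Proof of Theorem 1

**Upper bound.** Combine Lemmas S2, 2(a) and 1 with Jensen's inequality.

**Lower bound.** Let $k=\lfloor V/16\rfloor$ and $h=2k/m\le1/8$. Use the following regions, in order.

- ROC metrics: $Z=(\frac12-h,\frac18)$, $G=(\frac12,\frac12)$, $H=(h,\frac38)$.
- Precision metrics: $Z=(\frac{2(1-h)}3,\beta)$, $G=(\frac{1-h}3,\beta)$, $H=(h,1-2\beta)$.

Both are designs. Take $k$ signal cells and

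$$\zeta^2=\min\{1/4,\ \kappa_Mk\log T/(200m)\}.$$

Cut $H$ into so many identical cells that, with probability at least $0.9$, no two observations share one.

Let $\mathcal S$ be the linear combinations of the three region indicators and at most $k$ cell indicators. It is well specified. Given $2k+2$ distinct cells or atoms of one region, each with a threshold, no member of $\mathcal S$ is below the $k+1$ lowest thresholds and above the $k+1$ highest. The pseudo-dimension is therefore at most $6k+3\le V$.

We first bound the empirical gain from splitting $G$. Hats denote empirical quantities, and kl is the Bernoulli divergence. Let $D$ range over $G_-$ and the signal cells, and put $a_{D,1}=\eta_G\mu(D)$ and $a_{D,0}=(1-\eta_G)\mu(D)$. Using $0\le x\log(x/a)-x+a\le(x-a)^2/a$,

$$\hat{\mathcal E}(G)-\sum_D\hat{\mathcal E}(D)\le\sum_D\hat\mu(D)\,\mathrm{kl}(\hat\eta_D,\eta_G)\le\sum_{D,y}\frac{(\hat\mu_y(D)-a_{D,y})^2}{a_{D,y}}.$$

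We have $\mathrm{Var}\,\hat\mu_y(D)\le\mu_y(D)/m\le2a_{D,y}/m$. By Lemma S1(a), the right side has mean at most $2\zeta^2/\kappa_M+4(k+1)/m$.

By the inequalities of Markov and Chebyshev, the following hold together with probability at least $0.6$:

- The empirical gain from splitting $G$ is at most ten times this bound.
- The region $H$ contains between $k$ and $3k$ minority observations.
- The region $H$ contains at least $n_0/4$ majority observations.
- No cell of $H$ contains two observations.

On this event, suppose $\hat s$ uses $i>k/2$ signal cells. It then uses at most $k-i$ cells of $H$. Replace its signal cells, one at a time, by unused cells of $H$ that contain a minority observation, and refit.

Throughout this process, the unsplit part of $H$ has $\hat P_1\le3k/m$ and $\hat P_0\ge1/4-k/n_0\ge1/8$. By (S2), each new cell gains at least

$$\frac1m\log\Big(1+\frac{m}{24\rho k}\Big)\ge\frac{\log T}{2m}.$$

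Near-optimality of $\hat s$ thus requires

$$\frac{k\log T}{4m}\le\frac{20\zeta^2}{\kappa_M}+\frac{40(k+1)+V}{m},$$

which is false for $T\ge C$. Hence $i\le k/2$, and Lemma S1(b) gives regret at least $c_1\zeta\ge c\,\delta_M$. ∎

### Proof of Theorem 2

We may assume that $\mathcal R_\rho(s)$ is finite. Fix $t\in\mathcal S_k$. The losses are 1-Lipschitz, so Assumption 1(a) and dominated convergence give $\mathcal R_\rho(s+a\mathbf 1_D)\ge r_{K+2k}$ for every patch set $D$. Lemmas 2(b) and 1 then give (1).

For (2), apply the same argument to the empirical laws with $\rho=\beta$. Under those laws, $s$ $2\hat\delta$-dominates $t$, where $n_1\hat\delta^2=\mathrm{NLL}(s)-\inf_{\mathcal S_{K+2k}}\mathrm{NLL}$.

The relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) imply that, with probability at least $1-\xi$, every upper level set $A$ satisfies

$$\Big|\sqrt{\hat P_y(A)}-\sqrt{P_y(A)}\Big|\le C\sqrt{\frac{V\log n_0+\log(1/\xi)}{n_y}},\qquad y=0,1.$$

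This extends to randomized threshold rules, because $(\sqrt a-\sqrt b)^2$ is jointly convex. Let $\delta_1$ be the bound for $y=1$. The bound for $y=0$ is then $\delta_1\sqrt\beta$. Hence $s$ $2(\hat\delta+\delta_1)$-dominates $t$ in the population, and Lemma 1 applies. ∎

### Proof of Theorem 3(i)

Choose $t\in\mathcal S_k$ with $M(t)\ge M_k^*-\epsilon/2$. Call $K$ *bad* if some fit $s_K$ of size $K$ has $M(s_K)<M(t)-\epsilon/2$. It suffices to count bad sizes. Put $d_K=r_K-r_{K+2k}$.

**Step 1: Telescoping.** By (1) and the choice of $\gamma$, a bad size has $d_K+\gamma>2\gamma$, so $d_K>\gamma$. Since $\sum_Kd_K\le2kr_0\le6kb_\rho$, there are at most $6kb_\rho/\gamma$ bad sizes. This proves the claim for $\mathrm{BA}^*$ and $F_1^*$, and gives the first term of the minimum for AUPRC.

For the rest of the proof, $M$ is AUC or AUPRC. Let $\nu=\rho$ for AUC and $\nu=\beta$ for AUPRC. Put $B(x)=\log(1+\sqrt{x/\nu})$ and $B=B(\epsilon)$. We show that there are at most $CkB/\gamma$ bad sizes. Concavity and $\nu\le\rho$ give

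$$B\ge\tfrac12\sqrt\epsilon\,b_\rho,\qquad B(a\epsilon)\le\sqrt a\,B\quad(a\ge1).\tag{S3}$$

The idea is that a bad fit nearly dominates $t$ but has smaller area, which confines its risk to a narrow interval. Define

$$e_s(z)=\min_{(u,v)\in\mathcal C(s)}(1-v+zu)\le\min(1,z),\qquad r^*=\int_0^\infty e_t(z)w(z)\,dz\le3b_\rho.$$

By (S1), $\mathcal R_\rho(s)\ge\int e_sw$ for every $s$.

**Step 2: An upper bound on $r_K$.** Let $z_j=\epsilon(1+\epsilon)^j$, and let $J$ be the least index with $z_J\ge1/(\rho\epsilon)$. Choose threshold sets $A_j$ of $t$ attaining $e_t(z_j)$.

These sets can be taken decreasing. Indeed, if $A_j\subset A_{j+1}$, their difference $D$ satisfies $z_{j+1}P_0(D)\le P_1(D)\le z_jP_0(D)$, so $D$ is null.

Set

$$\tilde s=\log(\rho\epsilon)+\log(1+\epsilon)\sum_{j=0}^{J-1}\mathbf 1_{A_j}.$$

For $z\in[z_j,z_{j+1})$ with $j<J$, we have $\{e^{\tilde s}>\rho z\}=A_j$. The bracket in (S1) is then at most $(1+\epsilon)e_t(z_j)\le(1+\epsilon)e_t(z)$. The ranges $z<z_0$ and $z\ge z_J$ each contribute at most $\epsilon$. Thus $\mathcal R_\rho(\tilde s)\le(1+\epsilon)r^*+2\epsilon$.

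Applying Assumption 1(a) $J$ times approximates $\tilde s$ in $L^1(\mu)$ by members of $\mathcal S_{2kJ}$. With (S3), this gives

$$r_K\le r^*+CB\quad\text{for }K\ge2kJ,\qquad J\le Cb_\rho\epsilon^{-3/2}\le CB/\gamma.\tag{S4}$$

**Step 3: A lower bound on $r_K$ at bad sizes.** Let $K$ be bad, and put $x=\omega_M(\mathcal C(s_K)\setminus\mathcal C(t))$. As in the proof of Theorem 2, $s_K$ $2\sqrt{2d_K}$-dominates $t$. Since $M(s_K)<M(t)$, Lemma 1 gives

$$x\le\omega_M(\mathcal C(t)\setminus\mathcal C(s_K))\le C\sqrt{\kappa_Md_K}.$$

Let $\Delta=\Delta(z)=\{e_t(z)-e_{s_K}(z)\}_+\le1$. Suppose $\Delta>0$, and let $(u,v)$ attain $e_{s_K}(z)$. Consider the triangle with vertices $(u,v)$, $(u,v-\Delta)$ and $(u+\Delta/z,v)$.

Its points satisfy $1-v'+zu'\le e_t(z)\le\min(1,z)$. They therefore lie in the unit square and obey $u'\le v'/\max(1,z)$. The triangle is contained in $\mathcal C(s_K)$, its interior misses $\mathcal C(t)$, and its area is $\Delta^2/(2z)$.

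For AUC, this gives $\Delta\le\sqrt{2zx}$. For AUPRC, the density of $\omega_M$ on the triangle is at least $\beta/\{\beta+1/\max(1,z)\}^2$, which gives

$$\Delta\le\sqrt{2\beta zx}+\sqrt{2x/\beta}\,\min(z^{1/2},z^{-1/2}).$$

For every $a>0$, direct integration shows that both

$$\int_0^\infty\frac{\min(1,a\sqrt y)}{y(1+y)}\,dy\qquad\text{and}\qquad\int_0^\infty\frac{\min(1,a\sqrt z,a/\sqrt z)}{z}\,dz$$

are at most $C\log(1+a)$. Use the first with $y=\rho z$, and the second with $w(z)\le1/z$. Since $\beta/\rho\le1/\beta$, we obtain $\int\Delta w\le CB(x)$ for both metrics. Therefore

$$r_K\ge\mathcal R_\rho(s_K)-\gamma\ge r^*-C\,B\big(\sqrt{\kappa_Md_K}\big)-\gamma.\tag{S5}$$

**Step 4: Counting.** For $j\ge0$, let group $j$ consist of the bad sizes $K\ge2kJ$ with $4^j\gamma\le d_K<4^{j+1}\gamma$. By (S3)–(S5), its members satisfy $|r_K-r^*|\le C2^{j/2}B$.

Two members $K<K'$ that are congruent modulo $2k$ have $r_K-r_{K'}\ge d_K\ge4^j\gamma$. The group therefore has at most

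$$2k\big(1+C2^{-3j/2}B/\gamma\big)$$

members. Since $d_K\le3b_\rho$, at most $1+\log_4(3b_\rho/\gamma)$ groups are nonempty. This number is at most $CB/\gamma$, because (S3) and $\gamma\le\epsilon^2$ give $B/\gamma\ge\frac12b_\rho\gamma^{-3/4}$.

Summing over $j$ and adding the $2kJ$ initial sizes gives at most $CkB/\gamma$ bad sizes. ∎

### Proof of Theorem 3(ii)

**Reduction to a design.** Take $\zeta=3\epsilon/c_1$ and $k-5$ signal cells. Let $H=H_+\cup H_-$ with $L_{H_+}>L_{H_-}$, and cut $H_+$ into $N$ identical cells. The coordinates of $x$ are the indicators of the regions, of the signal cells and of the cells of $H_+$. By Assumption 1(b), we may take $t_G\in\mathcal S_k$. Define

$$U=\int_{L_H}^\infty\{P_1(H_+)-zP_0(H_+)\}_+\,w(z)\,dz,\qquad N=\Big\lfloor\frac{k\kappa_MU}{12\zeta^2}\Big\rfloor .$$

Removing cells of $H_+$ lowers the likelihood ratio of the rest of $H$. By (S2), each further cell that is split off therefore gains at least $U/N$.

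Suppose a fit of size $K\le N$ reads $i>(k-5)/2$ signal cells and $j$ cells of $H_+$. On each region, it is constant outside the cells that it reads. Compare it with the affine scores that read all region indicators and $j+i-5$ cells of $H_+$. These lie in $\mathcal S_K$. By Lemma S1(a), near-optimality requires

$$(i-5)U/N\le2\zeta^2/\kappa_M+\gamma\le3\zeta^2/\kappa_M.$$

Since $i-5>k/4$, this contradicts the choice of $N$. Lemma S1(b) now shows that every fit $s$ of size at most $N$ has

$$M(t_G)-M(s)\ge3\epsilon-\Omega.\tag{S6}$$

It remains to find designs with $\Omega\le\epsilon$ and $U\ge cB_M$. For small $\epsilon$, these also have $N\ge1$.

**ROC metrics.** For $h_1\le1/2$ and $h_0\le h_1/4$, take, in order,

$$H_+=(h_1/2,\,0),\quad H_-=(h_1/2,\,h_0),\quad G=(1-h_1,\,1-h_1),\quad O=(0,\,h_1-h_0).\tag{S7}$$

Then $L_{H_-}\ge2$, so this is a design. It has $\Omega\le h_0h_1$ and $U=\frac{h_1}2\log\big(1+\frac{h_0}{\rho h_1}\big)$.

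- For $\mathrm{BA}^*$, take $h_1=1/2$ and $h_0=1/8$. Then $\Omega=0$ and $U\ge b_\rho/16$.
- For AUC, take $h_1=\min\{1/2,\,2\sqrt{\epsilon/\rho}\}$ and $h_0=\epsilon/h_1$. Then $h_0/h_1=\max\{4\epsilon,\rho/4\}\le1/4$ and $\Omega\le\epsilon$. If $\rho\ge16\epsilon$, then $U=\sqrt{\epsilon/\rho}\,\log(5/4)$. Otherwise $U=\frac14\log(1+4\epsilon/\rho)$. In both cases $U\ge cB_{\mathrm{AUC}}$.

**Precision metrics.** For $0<a\le1$ and $1\le\lambda\le\min\{1/\rho,\,1/(3\beta)\}$, take, in order,

$$Z=(\tfrac12,0),\quad G=(\tfrac18,\tfrac\beta4),\quad W=(\tfrac{3-a}8,\tfrac1{2\lambda}),\quad H_+=(\tfrac a{16},\tfrac a{8\lambda}),\quad H_-=(\tfrac a{16},\tfrac a3).\tag{S8}$$

A last region carries the remaining $P_0$-mass. This is a design, since

$$L_{G_-}\ge\tfrac1{4\beta}\ge\tfrac{3\lambda}4\ge L_W\ge\tfrac\lambda2=L_{H_+}.$$

We have $L_H\le3/8$, and $w(z)\ge2/(3z)$ for $z\le\lambda/2$. Hence

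$$U\ge\frac a{24}\int_{3/8}^{\lambda/2}\Big(1-\frac{2z}\lambda\Big)\frac{dz}z\ge c\,a\log(1+\lambda).$$

The rectangle of $H$ has height $a/8$ and width at most $a/2$, and it lies in $u\ge1/(2\lambda)$. The AUPRC density is at most $\beta/u^2$. Hence $\Omega\le\frac14a\beta\lambda\min(1,a\lambda)$.

- For $F_1^*$, take $a=1$ and $\lambda=\max\{1,\,1/(3\rho)\}$. Here $\Omega=0$.
- For AUPRC with $\epsilon\le\beta$, take $a=\sqrt{\epsilon/\beta}$ and $\lambda=1$.
- For AUPRC with $\epsilon>\beta$, take $a=1$ and $\lambda=\min\{\epsilon/\beta,\,1/\rho\}$.

In each case $\Omega\le\epsilon$ and $U\ge cB_M$. ∎

## S2 Proofs of the Example and Corollaries

**Proof of Example 1.** Part (b) is immediate. For (a), the indicators of $\{z>0\}$ and $\{z\ge0\}$ are the pointwise limits of the ramps $(nz)_+-(nz-1)_+$ and $(nz+1)_+-(nz)_+$. Let $\phi_n'$ and $\phi_n''$ be such ramps for $\{s\in I\}$ and $\{t\in J\}$, and set $\phi_n=(\phi_n'+\phi_n''-1)_+$. Computing $s+a\phi_n$ from the outputs $s$ and $t$ takes at most ten further edges. ∎

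**Proof of Corollary 1.** By (1) with $\rho=\beta$, the $j$th term is at most $C(r_{k_j}-r_{k_{j+1}}+\gamma_j)$. The differences sum to at most $r_0-\inf_s\mathcal R_\beta(s)$. This is at most $3b_\beta$, and also at most $I(X;Y)/\pi_1$. Finally,

$$I(X;Y)=\min_Q\sum_y\pi_y\mathrm{KL}(P_y\|Q)\le\pi_1\mathrm{KL}(P_1\|P_0).\qquad∎$$

**Proof of Corollary 2.** For (i), use (S7) with $h_1=1/2$ and $h_0=\sqrt\beta$, and choose $N$ at odds $\rho=\beta$. Then $U\ge\frac18\log(1/\beta)$.

For (ii), use (S8) with $a=\lambda=1$, and choose $N$ at odds $\rho=1$. Then $N\ge ck/(\beta\epsilon^2)$.

In both cases $\Omega\le\epsilon$. By (S6), fits at these odds and of size at most $N$ are at least $2\epsilon$ below $t_G$.

Now train at the other odds: $\rho=1$ in (i) and $\rho=\beta$ in (ii). In both cases $\kappa_M=1$. A score of size $3k$ is constant on a subset of $H$ that carries at least a fraction $1-3k/N$ of both its masses. Scores of size $k$ can approach the Bayes loss outside $H$ and the loss $\mathcal E(H)$ on $H$. Hence

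$$r_k-r_{3k}\le\min(1,3k/N)\,\mathcal E(H).$$

This is at most $C\sqrt\beta\log(1/\beta)$ in (i), and at most $C\epsilon^2\beta\log(1/\beta)$ in (ii). Both are at most $\gamma$ when $\beta\le\epsilon^6$ and $\epsilon$ is small. By (1), every fit $s$ of size $k$ at these odds has $M(s)\ge M(t_G)-\epsilon/2$. ∎

## S3 Proofs of Lemmas

**Proof of Lemma 1.** Put $y=\sqrt v$. Put $x=\sqrt u$ for the ROC metrics and $x=\sqrt{u/\beta}$ for the precision metrics. Domination then loses at most $\delta'=\sqrt{\kappa_M}\,\delta$ in each coordinate. We may assume $\delta'<1$.

Balanced accuracy is $(1+y^2-x^2)/2$, and $F_1$ is $2y^2/(1+x^2+y^2)$. Both are increasing in $y$, decreasing in $x$, and $C$-Lipschitz on their domains. This proves the claim for these two metrics.

For the areas, let $x_s(y)$ be the nondecreasing function that corresponds to $u_s(v)$. Then $M(s)=\int_0^1f_s(y)\,dy$, where $f_s(y)=\Phi(x_s(y),y)$ and

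$$\Phi(x,y)=2y(1-x^2)_+\ \text{ for AUC},\qquad\Phi(x,y)=\frac{2y^3}{x^2+y^2}\ \text{ for AUPRC}.$$

On $[0,\infty)\times[0,1]$, each $\Phi$ takes values in $[0,2]$, is nonincreasing in $x$, and is $C$-Lipschitz. For the second, the Lipschitz bound holds because it is homogeneous of degree one and smooth away from the origin.

For $y\ge\delta'$, we have $x_s(y-\delta')\le\min\{x_t(y)+\delta',\,x_s(y)\}$. Therefore

$$\max\{f_t(y),f_s(y)\}\le f_s(y-\delta')+C\delta'.$$

Integrating gives $\int\max(f_t,f_s)-\int f_s\le C\delta'$. The left side equals $\omega_M(\mathcal C(t)\setminus\mathcal C(s))$, which is at least $M(t)-M(s)$. ∎

**Proof of Lemma 2.** Let $\varphi$ be a threshold rule of $t$. Choose a threshold rule $\psi$ of $s$, with threshold $\tau$, such that $\mu\psi=\mu\varphi$. The functions $f=\varphi(1-\psi)$ and $g=\psi(1-\varphi)$ have the same $\mu$-integral, say $\lambda$.

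If $\lambda=0$, the operating points agree. Otherwise $\tau$ is finite, $f$ is supported on $\{s\le\tau\}$, and $g$ is supported on $\{s\ge\tau\}$. Put $q=\sigma(\tau)$, $\eta_f=\mu_1f/\lambda$ and $\eta_g=\mu_1g/\lambda$. We claim that

$$\lambda\,\mathsf h^2(\eta_f,q)\le\delta^2\ \text{ if }\eta_f>q,\qquad \lambda\,\mathsf h^2(\eta_g,q)\le\delta^2\ \text{ if }\eta_g<q.\tag{S9}$$

The two statements are symmetric, so we prove the first.

Under (a), joint convexity of $\mathsf h^2$ gives $\delta^2\ge\lambda\,\mathsf h^2(\eta_f,\bar q)$, where $\bar q=\mu(f\sigma(s))/\lambda\le q<\eta_f$. This suffices.

Under (b), let $a>0$ and let $D\subseteq\{s\le\tau\}$ be a patch set. Convexity gives $\ell_y(s)-\ell_y(s+a)\ge\ell_y(\tau)-\ell_y(\tau+a)$ on $D$. Hence

$$\sum_y\mu_y(D)\{\ell_y(\tau)-\ell_y(\tau+a)\}\le\delta^2.$$

The function $f$ is a convex combination of indicators of such sets, so the inequality holds with $\mu_yf$ in place of $\mu_y(D)$. Letting $\sigma(\tau+a)\to\eta_f$ gives $\lambda\,\mathrm{kl}(\eta_f,q)\le\delta^2$. Since $\mathrm{kl}\ge\mathsf h^2$, (S9) follows.

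If $\eta_f\le\eta_g$, then $\psi$ is at least as good as $\varphi$ in both coordinates. Otherwise (S9) gives $\sqrt\lambda\,\mathsf h(\eta_f,\eta_g)\le2\delta$. This uses the triangle inequality when $q$ lies between $\eta_g$ and $\eta_f$, and monotonicity when it does not. Thus

$$\sqrt{\mu_1f}\le\sqrt{\mu_1g}+2\delta,\qquad\sqrt{\mu_0g}\le\sqrt{\mu_0f}+2\delta.$$

Adding $\mu_y(\varphi\psi)$ under both roots preserves each inequality. The result is $2\delta$-domination. ∎

**Proof of Lemma S1.** (a) The largest gain comes from splitting $G$ into $G_\pm$, and it equals $\sum_D\mu(D)\,\mathrm{kl}(\eta_D,\eta_G)$. The displayed sum bounds it because $\mathrm{kl}\le\chi^2$.

The odds on $G_\pm$ are $1\pm\zeta$ times those on $G$. Each term of the sum therefore equals

$$\zeta^2\eta_G\,\mu_0(D)\,\frac{1-\eta_D}{1-\eta_G}\le2\zeta^2\eta_G\,\mu_0(D).$$

Finally, $\eta_G\,\mu_0(G)\le\min(g_1,g_0/\rho)\le1/\kappa_M$.

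(b) Let $\theta\le1/2$ be the fraction of exceptional signal cells. Merge the rest of $G$ into one atom, and let $\bar s$ rank the resulting atoms by likelihood ratio. By the Neyman–Pearson lemma, $\mathcal C(s)\subseteq\mathcal C(\bar s)$.

The curves of $t_G$ and $\bar s$ differ only over $G$ and $H$. Over $G$, the curve of $t_G$ forms with the chord of $G$ a triangle of vertical height $\zeta g_1/2$ and area $\zeta g_0g_1/4$. The triangle of $\bar s$ lies inside it and has $\theta$ times its height.

For AUC, the difference of the triangles has area at least $\zeta/32$. For AUPRC, it has area at least $\zeta\beta/256$ and lies in $\{v\ge1/2,\ u\le2\beta\}$, where the density is at least $1/(18\beta)$. Over $H$, the score $\bar s$ gains at most $\Omega$.

For $\mathrm{BA}^*$ and $F_1^*$, the design places the chord of $G$ on a level line of the metric. Outside $G$, both curves lie on or below that line. Each optimum is therefore attained at the apex of the corresponding triangle. The gap in $\mathrm{BA}^*$ is $(1-\theta)\zeta g_1/4\ge\zeta/16$.

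For the last metric, write $F_1=2q/(1+q)$ with $q=\beta v/(\beta+u)\le1$. At the apex, $q$ exceeds its value on the chord by

$$\frac{\beta\zeta g_1}{2}\cdot\frac{\theta}{\beta+P_0(Z)+\theta g_0/2},$$

where $\theta=1$ corresponds to $t_G$. The derivative of this expression in $\theta$ is at least $c\zeta$ on $[0,1]$, and $dF_1/dq\ge1/2$. ∎

**Proof of Lemma S2.** We combine the exponential-moment argument for likelihoods (Wong and Shen, 1995) with a large ghost sample (Devroye, 1982).

We use two standard facts about a class with values in $[0,A]$ and pseudo-dimension at most $V$ (Haussler, 1995; van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

- Under any probability measure, its $L^1$ covering number at radius $\varepsilon\le A$ is at most $(CA/\varepsilon)^{CV}$.
- Its expected uniform deviation on $n$ independent draws is at most $CA\sqrt{V/n}$.

*Reduction to a bounded class.* Let $Q$ be the measure on $\mathcal X\times\{0,1\}$ with slices $\mu_0$ and $\mu_1$. Its mass is at most $2/\rho\le2T$. Its empirical version is $\hat Q=\sum_ia_i\delta_{Z_i}$, where each weight $a_i$ is $1/m$ or $1/(\rho n_0)$. In particular, $a_i\le1/m$.

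Put $p_s(x,y)=e^{-\ell_y(s(x))}$, and let $p^*$ correspond to the true logit. Define

$$f_s=\sqrt{\frac{p_s+T^{-2}}{p^*+T^{-2}}}\in\Big[\frac1{2T},\,2T\Big],\qquad g=\frac1{T\sqrt{p^*}}.$$

Then $Qg\le2\sqrt2/(\rho T)\le3V/m$. We also have

$$f_s\le\sqrt{p_s/p^*}+g,\qquad \log f_s\ge\tfrac12\log(p_s/p^*)-g.$$

Now $Q(\sqrt{p_s/p^*}-1)=-\frac12\mathrm{Hel}^2(s)$, and near-optimality gives $\hat Q\log(p_{\hat s}/p^*)\ge-V/m$. It follows that

$$\tfrac12\mathbb E\,\mathrm{Hel}^2(\hat s)\le\mathbb E\sup_{s\in\mathcal S}\big\{\hat Q\log f_s-Q(f_s-1)\big\}+7V/m.\tag{S10}$$

For each $y$, the class $\{f_s(\cdot,y)\}$ has pseudo-dimension at most $V$, because $f_s(x,y)$ is strictly monotone in $s(x)$.

*The ghost sample.* Generate each $Z_i$ by drawing $R=\lceil T^4\rceil$ independent copies and selecting one uniformly at random. Let $\bar Q$ be the conditional mean of $\hat Q$ given all the copies. Then $\hat Q\le R\bar Q$, and

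$$\mathbb E\sup_s|(\bar Q-Q)f_s|\le\frac{CT}{\rho}\sqrt{\frac V{Rm}}\le\frac{CV}m.$$

Condition on the copies. Take an $L^1(\bar Q)$-net of $\{f_s\}$ with radius $T^{-6}$ and values in $[1/(2T),2T]$. Its log-cardinality can be taken at most $CV\log T$. Passing to the net changes $\hat Q\log f-\bar Q(f-1)$ by at most $(2TR+1)T^{-6}\le CV/m$.

For each $f$ in the net, the bound $ma_i\le1$ and Bernoulli's inequality give, conditionally,

$$\mathbb E\,e^{m\hat Q\log f}=\prod_i\mathbb E f(Z_i)^{ma_i}\le\prod_i\big\{1+ma_i\,\mathbb E(f(Z_i)-1)\big\}\le e^{m\bar Q(f-1)}.$$

The expected maximum of $\hat Q\log f-\bar Q(f-1)$ over the net is therefore at most $CV\log T/m$. Substituting these bounds into (S10) completes the proof. ∎
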